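# Worst-case phase-locking rate of Kuramoto oscillators that are all driven by a pacemaker

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slow local coupling can make a stable phase-locked state of non-identical Kuramoto oscillators when a pacemaker acts on every node. Given bounds on the pacemaker strengths, the detunings and the phase deviations, we compute the exact infimum of the exponential rate over all network sizes and all non-negative couplings. If each oscillator locks stably on its own, the network has exactly one locked state in the half-circle centered at the pacemaker, and no coupling makes it slower than the slowest isolated oscillator. In that case a second stable state can occur immediately beyond the half-circle under directed coupling, but only beyond an explicit larger arc under symmetric coupling. For larger detunings, we give a sharp coupling-independent condition under which all solutions confined to a given centered arc shorter than a half-circle converge exponentially to one locked state.

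## I. Introduction

The Kuramoto model [1] is a standard description of interacting phase oscillators; see [2] for a survey. Adding a pacemaker gives a model of entrainment, such as that of clock cells by daylight. Forced all-to-all populations were studied in [3], [4], and pacemakers in random networks in [5]. For a single oscillator the theory is classical [6]. With detuning $\Omega$ and pacemaker strength $g>|\Omega|$, it locks at the exponential rate $\sqrt{g^2-\Omega^2}$.

Wang and Doyle [7] obtained rate bounds for networks with arbitrary symmetric coupling. For non-identical frequencies, their bound improves with the coupling while all phases stay within $\pi/4$ of the pacemaker. Beyond $\pi/4$ it deteriorates, and it becomes void when the coupling is strong. Their simulations show that coupling can indeed delay locking. Sufficient conditions for directed graphs were later given in [8].

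The angle $\pi/4$ reflects a general obstacle. Once neighbors differ by more than $\pi/2$, the linearized coupling has weights of both signs, and the usual stability argument [9], [10], [11] fails. For all-to-all networks without a pacemaker, the authors in [12] allow initial phases in a half-circle by showing that they later enter a quarter-circle. Stable all-to-all states with larger differences are exhibited in [13]. These results depend on the particular coupling.

This leaves a natural question: **how much can local coupling slow down phase locking?** To our knowledge, the worst case over all couplings has not been studied.

We answer the question exactly, for the asymptotic rate and for networks in which every node receives the pacemaker. The main tool is a change of phase variable under which any non-negative sinusoidal coupling is non-expansive in the maximum norm, although neighbors may differ by almost $\pi$. Sec. III uses it for phases within $\pi/2$ of the pacemaker. Sec. IV treats larger deviations, where symmetric and directed networks behave differently.

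## II. Problem formulation and model transformation

Let the pacemaker have phase $\varphi_0$ and frequency $w_0$, and let node $i$ have phase $\varphi_i$ and natural frequency $w_i$. As in [7], the relative phases $\xi_i=\varphi_i-\varphi_0$ obey

$$\dot\xi_i=F_i(\xi)\triangleq\Omega_i-g_i\sin\xi_i+\sum_{j\ne i}a_{ij}\sin(\xi_j-\xi_i),\qquad 1\le i\le N,\tag{1}$$

where $\Omega_i=w_i-w_0$. Fix $g>0$ and $k\ge0$.

**Assumption 1.** For all $i$ and $j$, we have $a_{ij}\ge0$, $g_i\ge g$ and $|\Omega_i|\le kg_i$.

This assumption is in force throughout. The coupling is *symmetric* if $a_{ij}=a_{ji}$. Symmetry is assumed only where stated, and connectivity is never assumed.

A *locked state* is an equilibrium of (1). At a locked state, put $H=-\partial F/\partial\xi$. The *rate* $\alpha$ of the state is the smallest real part of an eigenvalue of $H$, and the state is *stable* if $\alpha>0$. For symmetric coupling, $H$ is symmetric and

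$$v^THv=\sum_ig_i\cos(\xi_i)\,v_i^2+\sum_{i<j}a_{ij}\cos(\xi_i-\xi_j)(v_i-v_j)^2.\tag{2}$$

For $0<\varepsilon\le\pi$, write $Q_\varepsilon=[-\varepsilon,\varepsilon]^N$. We study two quantities:

- $R_d(k,\varepsilon)$ is the infimum of $\alpha/g$ over all $N$, all networks satisfying Assumption 1, and all their stable locked states in $Q_\varepsilon$.
- $R_s(k,\varepsilon)$ is the same infimum over symmetric networks.

Both are independent of $g$, by rescaling time, and both are non-increasing in $\varepsilon$. Clearly $0\le R_d\le R_s$.

For $|\xi_i|<\pi/2$ and a parameter $\beta\in[0,1]$, introduce

$$u_i=\int_0^{\xi_i}\frac{ds}{\cos^\beta s}.\tag{3}$$

Put $x_i=\cos\xi_i$ and $c_{ij}=\cos(\xi_j-\xi_i)$. Then $\dot u_i=F_i/x_i^\beta$. Let $M$ be the Jacobian of this system with respect to $u$. Its diagonal entries are $\partial F_i/\partial\xi_i+\beta F_i\tan\xi_i$. Since $\sin(\xi_j-\xi_i)\tan\xi_i=c_{ij}-x_j/x_i$, we obtain

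$$M_{ij}=a_{ij}c_{ij}\Big(\frac{x_j}{x_i}\Big)^{\beta}\quad(j\ne i),\qquad M_{ii}=-\rho_i-\sum_{j\ne i}a_{ij}\Big[(1-\beta)c_{ij}+\beta\frac{x_j}{x_i}\Big],\tag{4}$$

where

$$\rho_i=(1-\beta)g_i\cos\xi_i+\beta\,\frac{g_i-\Omega_i\sin\xi_i}{\cos\xi_i}.\tag{5}$$

At a locked state, $M$ is similar to $-H$ and has the same diagonal.

**Remark 1.** Studying the Jacobian in a state-dependent metric is the method of contraction analysis [14]. Such metrics were used for the uncoupled sine equation in [15] and for identical Kuramoto oscillators in [16]. What is specific here is the family (3), used with the maximum norm.

## III. The half-circle case

### A. Conditions for phase locking

We first show that each coupling term in (4) is diagonally dominant, whatever the sign of $c_{ij}$.

**Lemma 1.** Let $0<\varepsilon<\pi/2$ and $\beta_\varepsilon\le\beta\le1$, where $\beta_\varepsilon\triangleq\max\{0,1-\cot^2\varepsilon\}$. Then on $Q_\varepsilon$,

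$$M_{ii}+\sum_{j\ne i}|M_{ij}|\le-\rho_i.\tag{6}$$

*Proof.* With $c=c_{ij}$ and $z=x_j/x_i$, it suffices to prove $|c|z^\beta\le(1-\beta)c+\beta z$. Concavity gives $z^\beta\le1-\beta+\beta z$, which settles the case $0\le c\le1$.

Suppose $c<0$. Then $\varepsilon>\pi/4$, and $\xi_i,\xi_j$ have opposite signs. Put $p=|\xi_i|$ and $q=|\xi_j|$, so that $\pi/2<p+q<\pi$. By the same concavity bound, it suffices to prove $2(1-\beta)|c|\le\beta z(1+c)$, that is,

$$\Psi(p,q)\triangleq\frac{\cos q\,\big(1+\cos(p+q)\big)}{-\cos p\,\cos(p+q)}\ge\frac{2(1-\beta)}{\beta}.$$

As $q$ increases, the numerator of $\Psi$ decreases and its positive denominator increases. Hence $\Psi(p,q)\ge\Psi(p,\varepsilon)$. Next,

$$\frac{\partial}{\partial p}\ln\Psi(p,\varepsilon)=\tan p-\tan\frac{p+\varepsilon}{2}+\tan(p+\varepsilon)<0,$$

because $p\le\varepsilon$ and $p+\varepsilon\in(\pi/2,\pi)$. Therefore

$$\Psi(p,q)\ge\Psi(\varepsilon,\varepsilon)=\frac{2\cos^2\varepsilon}{-\cos2\varepsilon}=\frac{2(1-\beta_\varepsilon)}{\beta_\varepsilon}\ge\frac{2(1-\beta)}{\beta}.\qquad\blacksquare$$

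For $0<\varepsilon<\pi/2$, define the continuous function

$$r(k,\varepsilon)=\begin{cases}\sqrt{1-k^2},&k\le\sin\varepsilon,\\[2pt]\cos\varepsilon,&k>\sin\varepsilon,\ \varepsilon\le\pi/4,\\[2pt]\dfrac{\sin^3\varepsilon+k\cos2\varepsilon}{\sin\varepsilon\cos\varepsilon},&k>\sin\varepsilon,\ \varepsilon>\pi/4.\end{cases}\tag{7}$$

The last expression equals $\cos\varepsilon+2(k-\sin\varepsilon)\cot2\varepsilon$.

**Theorem 1.** Let $0<\varepsilon<\pi/2$, and suppose $r=r(k,\varepsilon)>0$. Then, for every coupling:

1. any two solutions $\xi,\eta$ that remain in $Q_\varepsilon$ on $[0,t]$ satisfy
$$\|\xi(t)-\eta(t)\|_\infty\le\frac{e^{-grt}}{\cos\varepsilon}\,\|\xi(0)-\eta(0)\|_\infty;\tag{8}$$
2. $Q_\varepsilon$ contains at most one locked state, and such a state has $\alpha\ge gr$;
3. every solution that remains in $Q_\varepsilon$ for all $t\ge0$ converges to a locked state.

*Proof.* We first choose $\beta$ so that $\rho_i\ge gr$ on $Q_\varepsilon$. With $s=|\xi_i|$, (5) gives

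$$\frac{\rho_i}{g_i}\ge(1-\beta)\cos s+\beta\,\frac{1-k\sin s}{\cos s}.\tag{9}$$

If $k\le\sin\varepsilon$, take $\beta=1$. The Cauchy–Schwarz inequality gives $k\sin s+\sqrt{1-k^2}\cos s\le1$, so the right side of (9) is at least $r$.

If $k>\sin\varepsilon$, take $\beta=\beta_\varepsilon$. The fraction on the right of (9) has derivative $(\sin s-k)/\cos^2s<0$ on $[0,\varepsilon]$. The right side is therefore smallest at $s=\varepsilon$, where it equals $\cos\varepsilon-\beta_\varepsilon(k-\sin\varepsilon)\tan\varepsilon=r$.

1) The image of $Q_\varepsilon$ under (3) is a cube, hence convex. The difference $y$ of the two transformed solutions therefore satisfies $\dot y=\bar M(t)y$, where $\bar M$ is an average of matrices $M$ along a segment in this cube. By Lemma 1,

$$\bar M_{ii}+\sum_{j\ne i}|\bar M_{ij}|\le-gr.$$

Applying this at the indices where $|y_i|$ is maximal shows that the upper right derivative of $\|y\|_\infty$ is at most $-gr\|y\|_\infty$. Since $1\le du_i/d\xi_i\le1/\cos\varepsilon$, (8) follows.

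2) Uniqueness follows from (8). The bound on $\alpha$ follows from (6) and the Gershgorin circle theorem.

3) Applying (8) to $\xi$ and its time shifts gives $\|\xi(t+t')-\xi(t)\|_\infty\le2\varepsilon e^{-grt}/\cos\varepsilon$ for all $t'\ge0$. So $\xi(t)$ converges, and its limit is an equilibrium. $\blacksquare$

**Remark 2.** For $\pi/4<\varepsilon<\pi/2$, Theorem 4 of [7] requires $g_{\min}\cos\varepsilon>|\cos2\varepsilon|\,\lambda_{\max}(L)$, where $L$ is the Laplacian of the symmetric coupling. Theorem 1, with $k=\max_i|\Omega_i|/g_i$, requires instead

$$g_i\sin^3\varepsilon>|\Omega_i|\,|\cos2\varepsilon|\quad\text{for all }i.\tag{10}$$

This condition involves neither the coupling nor $N$, and it holds whenever $|\Omega_i|\le g_i$. Confinement to $Q_\varepsilon$ is a hypothesis of Theorem 1. Sec. III-C shows that it is automatic for solutions starting in $Q_\varepsilon$ when $k<\sin\varepsilon$.

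**Remark 3.** The proof of (8) is unchanged if $a_{ij}$, $g_i$ and $\Omega_i$ are piecewise continuous functions of time that satisfy Assumption 1 at each instant.

### B. The worst-case rate

**Theorem 2.** The following statements hold.

1. If $0<\varepsilon<\pi/2$, then $R_s(k,\varepsilon)=R_d(k,\varepsilon)=\max\{r(k,\varepsilon),0\}$.
2. If $0<\varepsilon<\pi/2$ and $r(k,\varepsilon)<0$, some symmetric two-node network has at least two locked states in $Q_\varepsilon$.
3. If $k\ge1$ and $\varepsilon\ge\pi/2$, then $R_s(k,\varepsilon)=R_d(k,\varepsilon)=0$.

*Proof.* 1) The lower bound follows from Theorem 1. In the first two cases of (7), it is attained by one node with $g_1=g$ and $\Omega_1=g\min\{k,\sin\varepsilon\}$.

In the third case, let $s\in[\pi/4,\varepsilon]$ and take two nodes with

$$g_1=g_2=g,\qquad\Omega_1=-\Omega_2=kg,\qquad a_{12}=a_{21}=a=\frac{g(k-\sin s)}{\sin2s}.$$

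Then $(s,-s)$ is a locked state. The eigenvalues of $H$ are $g\cos s$ and $g\cos s+2a\cos2s$, so $\alpha=g\,r(k,s)$. If $r(k,\varepsilon)>0$, take $s=\varepsilon$. Otherwise, since $r(k,\pi/4)>0$, continuity gives arbitrarily small positive rates.

2) Use the same network with $s=\varepsilon$. The function $z\mapsto g\sin z+a\sin2z-kg$ is negative at $0$ and vanishes at $\varepsilon$ with negative derivative. So it has another zero $z\in(0,\varepsilon)$, and $(z,-z)$ is a second locked state.

3) As $s\uparrow\pi/2$, $r(k,s)$ tends to $0$ if $k=1$ and to $-\infty$ if $k>1$. The claim follows from part 1 and monotonicity in $\varepsilon$. $\blacksquare$

**Remark 4.** The threshold in (10) is therefore sharp. Moreover, for $\varepsilon<\pi/2$ the worst case over all networks already arises with at most two symmetrically coupled nodes.

### C. Oscillators that lock individually

Now let $k<1$. Define

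$$\theta=\arcsin k,\qquad\gamma_i=\sqrt{g_i^2-\Omega_i^2},\qquad\gamma_{\min}=\min_i\gamma_i,\qquad\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_N).$$

Here $\gamma_i$ is the rate of node $i$ in isolation, and $\gamma_{\min}\ge g\sqrt{1-k^2}$.

**Theorem 3.** Let $k<1$.

1. For every coupling, $Q_{\pi/2}$ contains exactly one locked state $\xi^*$. It lies in $Q_\theta$, attracts all of $Q_{\pi/2}$, and has $\alpha\ge\gamma_{\min}$. If $\xi(0)\in Q_\varepsilon$ with $\theta<\varepsilon<\pi/2$, then
$$\|\xi(t)-\xi^*\|_\infty\le\frac{e^{-\gamma_{\min}t}}{\cos\varepsilon}\,\|\xi(0)-\xi^*\|_\infty.\tag{11}$$
2. For symmetric coupling with Laplacian $L$, the rate of $\xi^*$ satisfies
$$\alpha\ge k^2\gamma_{\min}+(1-k^2)\,\lambda_{\min}(\Gamma+L).\tag{12}$$

*Proof.* 1) Suppose $\xi_i=\|\xi\|_\infty=\varepsilon\in(\theta,\pi/2]$. Every coupling term in $F_i$ is then non-positive, so $F_i\le g_i(k-\sin\varepsilon)<0$. Likewise, $F_i>0$ on the opposite face of $Q_\varepsilon$.

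Hence each such $Q_\varepsilon$ is positively invariant, and solutions starting in $Q_{\pi/2}$ enter its interior at once. Also, every locked state in $Q_{\pi/2}$ lies in $Q_\theta$.

For $\beta=1$, (5) and the Cauchy–Schwarz inequality give $\rho_i\ge\gamma_i$. The proof of Theorem 1, with $\gamma_{\min}$ in place of $gr$, gives the remaining claims.

2) Evaluate (4) at $\xi^*$ with $\beta=1$. This gives $H_{ii}=\rho_i+\sum_{j\ne i}a_{ij}x_j/x_i$, while $|H_{ij}|\le a_{ij}$ for $j\ne i$. For a Euclidean unit vector $v$, put $p_i=|v_i|/x_i$. Since $x_i\ge\sqrt{1-k^2}$,

$$\begin{aligned}v^THv&\ge\sum_i\gamma_ix_i^2p_i^2+\sum_{i<j}a_{ij}x_ix_j(p_i-p_j)^2\\&\ge\gamma_{\min}+(1-k^2)\,p^T(\Gamma-\gamma_{\min}I+L)\,p.\end{aligned}$$

The last matrix is positive semidefinite and $\|p\|_2\ge1$, so (12) follows. $\blacksquare$

**Remark 5.** The bound (12) is non-decreasing in every $a_{ij}$, even when the phases exceed $\pi/4$. It is exact when $L=0$ or $k=0$. No larger cube than $Q_{\pi/2}$ is attracted for all couplings. Indeed, for $\varepsilon>\pi/2$, two nodes with $\Omega_i=0$, $g_i=g$ and $a_{12}=a_{21}=-g/(2\cos\varepsilon)$ have the locked state $(\varepsilon,-\varepsilon)$.

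The bound $\alpha\ge\gamma_{\min}$ does not follow from attraction alone. The next result shows that the sine is a borderline case.

**Theorem 4.** In the local coupling terms of (1), replace the sine by an odd $C^1$ function $f$ that is positive on $(0,\pi)$. The following are equivalent:

1. in every symmetric network with $|\Omega_i|<g_i$ for all $i$, every locked state in $(-\pi/2,\pi/2)^N$ has $\alpha\ge\gamma_{\min}$;
2. $\phi(\delta)=f(\delta)/\sin\delta$ is non-decreasing on $(0,\pi)$.

*Proof.* Assume 2), and set $\phi(0)=f'(0)\ge0$. A locked state $\xi$ is also a locked state of the sinusoidal network with weights $a_{ij}\phi(\xi_i-\xi_j)$. The matrix $H$ for $f$ equals that of the sinusoidal network plus a Laplacian with weights $a_{ij}[f'(\delta)-\phi(\delta)\cos\delta]$, where $\delta=|\xi_i-\xi_j|$. The bracket vanishes at $\delta=0$ and otherwise equals $\phi'(\delta)\sin\delta\ge0$. Theorem 3 gives 1).

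If 2) fails, then $f'(\delta)<f(\delta)\cot\delta$ for some $\delta\in(0,\pi)$. For $s$ slightly larger than $\delta-\pi/2$, both $s$ and $s-\delta$ lie in $(-\pi/2,\pi/2)$, and $f'(\delta)<-f(\delta)\tan s$.

Take two nodes with $g_1=1$, $g_2\cos(s-\delta)>\cos s$, mutual coupling $a>0$, and

$$\Omega_1=\sin s+af(\delta),\qquad\Omega_2=g_2\sin(s-\delta)-af(\delta).$$

Then $(s,s-\delta)$ is a locked state. For small $a$ we have $|\Omega_i|<g_i$ and

$$\alpha\le H_{11}=\cos s+af'(\delta)<\cos s-af(\delta)\tan s+O(a^2)=\gamma_1=\gamma_{\min}.$$

So 1) fails. $\blacksquare$

**Remark 6.** For example, the bound fails for $f(\delta)=\sin\delta+b\sin2\delta$ with arbitrarily small $b>0$.

## IV. The case of phases beyond the half-circle

By Theorem 2, only $k<1$ remains. The state $\xi^*$ has rate at least $g\sqrt{1-k^2}$, and a single node attains this value. Thus

$$R_s(k,\pi/2)=R_d(k,\pi/2)=\sqrt{1-k^2}.$$

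A smaller rate requires a second stable state, so we now find where one can first occur.

### A. Symmetric coupling

The function $\tan\delta-\delta+2\theta$ increases on $[\pi,3\pi/2)$ from a negative value to $+\infty$. Hence there is a unique $\varepsilon_\theta\in(\pi/2,3\pi/4)$ with

$$\tan2\varepsilon_\theta=2(\varepsilon_\theta-\theta).\tag{13}$$

**Theorem 5.** Let $k<1$.

1. In a symmetric network, every locked state in $Q_{\varepsilon_\theta}$ other than $\xi^*$ has $\alpha<0$. Hence $R_s(k,\varepsilon)=\sqrt{1-k^2}$ for $\pi/2\le\varepsilon\le\varepsilon_\theta$.
2. If $\varepsilon>\varepsilon_\theta$, some symmetric network on a tree, with all $g_i=g$, has a second stable locked state in $Q_\varepsilon$. Moreover, $R_s(k,\varepsilon)=0$.

*Proof.* 1) Let $\xi\ne\xi^*$ be a locked state in $Q_{\varepsilon_\theta}$, and put

$$v_i=\operatorname{sgn}(\xi_i)\max\{|\xi_i|-\theta,0\}.$$

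By Theorem 3, $\xi\notin Q_\theta$, so $v\ne0$. For each edge, write $\delta=|\xi_i-\xi_j|$ and $\Delta=|v_i-v_j|$. The map $\xi_i\mapsto v_i$ is non-decreasing, and $\delta-2\theta\le\Delta\le\delta$. Adding $v^TF(\xi)=0$ to (2) yields

$$v^THv=\sum_iv_i\big(g_iv_i\cos\xi_i-g_i\sin\xi_i+\Omega_i\big)+\sum_{i<j}a_{ij}\,\Delta\,(\Delta\cos\delta-\sin\delta).\tag{14}$$

If $\xi_i>\theta$, the $i$th term of the first sum is at most

$$g_iv_i\big[(\xi_i-\theta)\cos\xi_i-\sin\xi_i+\sin\theta\big].$$

This is negative because the sine is strictly concave on $[0,\pi]$. The case $\xi_i<-\theta$ is symmetric, and the other terms vanish. So the first sum is negative.

In the second sum, $\Delta\cos\delta\le\sin\delta$ holds in each of three ranges:

- For $0\le\delta\le\pi/2$, we have $\Delta\cos\delta\le\delta\cos\delta\le\sin\delta$.
- For $\pi/2\le\delta\le\pi$, we have $\Delta\cos\delta\le0\le\sin\delta$.
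- For $\pi<\delta\le2\varepsilon_\theta$, (13) gives $\Delta\ge\delta-2\theta\ge\tan\delta$, and $\cos\delta<0$.

Thus $v^THv<0$, and so $\alpha<0$.

2) Normalize $g=1$. Fix $b$ with $\varepsilon_\theta<b<\min\{\varepsilon,3\pi/4\}$, so that $2(b-\theta)<\tan2b$. We can then choose $s_0\in(\theta,\pi/2)$ close to $\theta$ and an integer $n\ge2$ such that

$$2\tau+2n\tan\frac{b-s_0}{n}<\tan2b,\qquad\tau\triangleq\frac{\sin s_0-k}{\cos s_0}.\tag{15}$$

For a parameter $c\in[\varepsilon_\theta,b]$, put $h=(c-s_0)/n$ and $s_j=s_0+jh$. Take a path whose nodes, in order, are labeled $1,\dots,n,-n,\dots,-1$. Give node $\pm j$ the phase $\pm s_j$. Attach $m$ leaves of phase $s_0$ to node $1$, and $m$ leaves of phase $-s_0$ to node $-1$. Every node has $g_i=1$ and $\Omega_i=k\operatorname{sgn}\xi_i$.

Define $T_1=m(\sin s_0-k)$ and $T_{j+1}=T_j+\sin s_j-k$ for $1\le j\le n$. Assign the weights as follows:

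- each leaf edge has weight $T_1/(m\sin h)$;
- the edges $\{j-1,j\}$ and $\{1-j,-j\}$, for $2\le j\le n$, have weight $T_j/\sin h$;
- the central edge $\{n,-n\}$ has weight $T_{n+1}/\sin(-2c)$.

Substitution in (1) shows that the given phases form a locked state. As $m\to\infty$, $T_j=T_1+O(1)$ uniformly in $c$, so all weights are positive for large $m$.

The block of $H$ belonging to the leaves is diagonal and positive. Minimizing (2) over the leaf variables replaces the leaf terms by $T_1(v_1^2+v_{-1}^2)/(\tau+\tan h)$. After division by $T_1$, the resulting form in $2n$ variables converges, as $m\to\infty$, to

$$P(v)-\frac{(v_n-v_{-n})^2}{\tan2c},\tag{16}$$

where

$$P(v)=\frac{v_1^2+v_{-1}^2}{\tau+\tan h}+\sum_{j=2}^n\frac{(v_j-v_{j-1})^2+(v_{-j}-v_{1-j})^2}{\tan h}.$$

The form $P$ is positive definite. Telescoping and the Cauchy–Schwarz inequality give

$$(v_n-v_{-n})^2\le(2\tau+2n\tan h)\,P(v).$$

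By (15), the form (16) is positive definite at $c=b$. So for a fixed large $m$, the state with $c=b$ is stable.

For this $m$, the rate is continuous in $c$. It is positive at $c=b$ and, by part 1, negative at $c=\varepsilon_\theta$. It therefore takes arbitrarily small positive values. $\blacksquare$

**Remark 7.** For $\theta=0$, (13) defines the constant $\varepsilon_0$ of [7], where $2\varepsilon_0$ enters an estimate as the minimizer of $\sin(x)/x$. Theorem 5 shows that it belongs to a family of exact thresholds, one for each detuning ratio $k<1$.

**Remark 8.** Excluding stable states by test vectors is a familiar method [17], [18]. The construction in part 2 draws on stable ring states with one phase difference above $\pi/2$ [19], and on the effective-resistance test for a single negative edge [20].

### B. Directed coupling

Without symmetry, no margin beyond the half-circle remains, even for identical frequencies.

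**Theorem 6.** For every $\varepsilon>\pi/2$, there is a directed seven-node network with $\Omega_i=0$ and $g_i=g$ that has a stable locked state in $Q_\varepsilon$ other than $0$. Moreover, $R_d(k,\varepsilon)=0$ for all $k\ge0$.

*Proof.* Choose $0<h<\pi/12$ with $\pi/2+3h\le\varepsilon$. Give the nodes $\pm1,\pm2,\pm3$ the phases $\pm p,\pm q,\pm s$, where

$$p=\frac\pi2+3h,\qquad q=\frac\pi2+h,\qquad s=2h.$$

We first allow unequal pacemaker strengths. For $0<\mu\le1$ and $K>0$, set

$$\begin{aligned}&a_{1,3}=1,\qquad a_{1,-1}=\frac{\sin p+\sin(p-s)}{\sin(-2p)},\qquad g_1=1,\\&a_{2,1}=K\Big(1+\mu\frac{\sin q}{\sin p}\Big),\qquad a_{2,-1}=K,\qquad g_2=K\mu\cos q-(a_{2,1}+K)\cos p,\\&a_{3,2}=K\sin s,\qquad g_3=K\sin(q-s).\end{aligned}$$

All these numbers are positive. Extend them by $a_{-i,-j}=a_{i,j}$ and $g_{-i}=g_i$, and set all other weights to zero.

Direct substitution gives $F_1=0$. With $\mathrm i$ the imaginary unit, the sum $g_i+\sum_ja_{ij}e^{\mathrm i\xi_j}$ equals $K\mu e^{\mathrm iq}$ at node 2 and $K\cos(h)e^{\mathrm is}$ at node 3. Hence $F_2=F_3=0$, $H_{22}=K\mu$ and $H_{33}=K\cos h$. By mirror symmetry, the state is locked.

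The linearization splits over the two invariant subspaces $v_{-i}=\sigma v_i$, $\sigma=\pm1$. On each of them it reads

$$\begin{aligned}\dot v_1&=m_\sigma v_1-\sin(h)\,v_3,\\\dot v_2&=K(c_\sigma v_1-\mu v_2),\\\dot v_3&=K\big(\sin(2h)\sin(h)\,v_2-\cos(h)\,v_3\big).\end{aligned}$$

Here $m_\sigma$ does not depend on $K$ or $\mu$, and

$$c_\sigma=\frac{a_{2,1}}{K}\cos2h-\sigma\cos4h\ge\cos2h-\cos4h>0.$$

The characteristic polynomial is

$$(\lambda-m_\sigma)(\lambda+K\mu)(\lambda+K\cos h)+K^2c_\sigma\sin^2h\,\sin2h.$$

Write it as $\lambda^3+b_2\lambda^2+b_1\lambda+b_0$. Fix $\mu$ so small that

$$b_0/K^2=c_\sigma\sin^2h\,\sin2h-m_\sigma\mu\cos h>0$$

for both signs. For large $K$, the coefficients $b_2,b_1,b_0$ are positive and of exact orders $K,K^2,K^2$. Hence $b_2b_1>b_0$, and the state is stable by the Routh–Hurwitz criterion.

To equalize the pacemaker strengths, multiply all parameters by a constant so that every $g_i\ge g$. Add a seventh node at phase $0$, driven only by the pacemaker, with strength $g$. Replace each $g_i$ by $g$, together with a link of weight $g_i-g$ from the new node. The state remains locked, and $H$ is block triangular with the one additional eigenvalue $g$. This proves the first claim.

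Finally, add an eighth node at phase $0$ that influences no other node. Drive it by the pacemaker with strength $g$, and by nodes $\pm1$ with weight $a$ each. It contributes the eigenvalue $g+2a\cos p$. Since $\cos p<0$, this can be made positive and arbitrarily small. $\blacksquare$

## V. Examples

We illustrate the results with closed-form examples.

First take $\varepsilon=\pi/3$ and $g_i=g$. The rate bound in Theorem 5 of [7] is $(g-\lambda_{\max}(L))/2$, which is void once $\lambda_{\max}(L)\ge g$. The exact worst case over all couplings is about $0.866g$ for $k=1/2$ and $0.345g$ for $k=1$. It reaches zero at $k=3\sqrt3/4$.

Next take $k=0.9$, so that $\theta\approx64^\circ$ and $\varepsilon_\theta\approx122^\circ$. For symmetric networks, the worst-case rate stays at $\sqrt{0.19}\,g$ as $\varepsilon$ runs from $\theta$ to $\varepsilon_\theta$, and then jumps to zero. For directed networks the jump occurs just after $90^\circ$.

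Finally, Theorem 3 gives a floor for the rate, but the rate need not be monotone in the coupling. Take three nodes with $g_1=1$, $g_2=g_3=4$ and $\Omega=(0,0,2)$. Let the only links be $a_{12}=1$ and $a_{23}=a$. Then $\xi_3^*=\pi/6$, $\xi_2^*=\arg(4+ae^{\mathrm i\pi/6})$ and $\xi_1^*=\xi_2^*/2$. The matrix $H$ is triangular, and $\alpha=2\cos(\xi_2^*/2)$. This decreases with $a$ while staying above $\gamma_{\min}=1$.

## VI. Conclusions

For networks with non-negative coupling, $g_i\ge g$ and $|\Omega_i|\le kg_i$, the worst-case rate of a stable locked state in $Q_\varepsilon$, in units of $g$, is as follows.

| Range | Symmetric, $R_s$ | Directed, $R_d$ |
|---|---|---|
| $\varepsilon<\pi/2$ | $\max\{r(k,\varepsilon),0\}$ | $\max\{r(k,\varepsilon),0\}$ |
| $k<1$, $\varepsilon=\pi/2$ | $\sqrt{1-k^2}$ | $\sqrt{1-k^2}$ |
| $k<1$, $\pi/2<\varepsilon\le\varepsilon_\theta$ | $\sqrt{1-k^2}$ | $0$ |
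| $k<1$, $\varepsilon>\varepsilon_\theta$ | $0$ | $0$ |
| $k\ge1$, $\varepsilon\ge\pi/2$ | $0$ | $0$ |

For $\varepsilon<\pi/2$, each positive entry is also a nonlinear convergence rate for solutions that remain in $Q_\varepsilon$, with a prefactor independent of the network. For $\varepsilon>\pi/2$, the entries describe the local rates of locked states and do not describe their basins. Networks in which some nodes do not receive the pacemaker are not covered.
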